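\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title[Iterated LU-type factorizations]{Iterated LU-type factorizations of birth--death generators: admissible parameters, determinacy and explosion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Arcia-Manoleskos and Dom\'inguez de la Iglesia found the parameters for which one Darboux transformation of a birth--death generator on $\mathbb{N}_0$, with possible absorption from the state $0$ and a determinate moment problem, is again such a generator. We solve this problem for any finite number of transformations, without assuming determinacy. For $N$ upper--lower (UL) steps, the admissible parameters are the solutions of finite matrix inequalities whose entries are explicit series in the original rates, and solutions exist exactly when two explicit series converge. For $k$ lower--upper (LU) steps, we give the exact ranges of the absorption rates and prove that the resulting moment problem is determinate if and only if a single series in the original rates diverges. We then describe the generators that can be reached along any prescribed sequence of LU and UL steps. We also answer the question of those authors about explosion: the minimal process of a transformed generator explodes if and only if infinity is not a natural boundary of the original process and the new absorption rate is below its largest admissible value. Processes with power rates serve as an illustration.

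\smallskip
\noindent\textbf{Keywords:} birth--death processes, iterated Darboux transformations, Christoffel and Geronimus transformations, Stieltjes moment problem, explosion.

\smallskip
\noindent\textbf{2020 Mathematics Subject Classification:} 60J27, 42C05, 44A60.
\end{abstract}

\maketitle

\section{Introduction}

A birth--death process is a continuous-time Markov chain whose jumps have size one. Its generator is tridiagonal, and Karlin and McGregor \cite{KM1,KM2} expressed its transition probabilities through a spectral measure and the corresponding orthogonal polynomials. An operation on generators whose effect on this measure is known therefore turns one solvable process into others.

\smallskip

Our starting point is the paper \cite{AD1} of Arcia-Manoleskos and Dom\'inguez de la Iglesia, which carries the stochastic factorizations of \cite{GdI} over to continuous time. A generator $\cA$ with rates $\{\lambda_n,\mu_n\}$ is written as a product of two bidiagonal matrices, in the order lower--upper (LU) or upper--lower (UL), and its \emph{Darboux transform} is the product in the opposite order. Under the assumption that the Stieltjes moment problem of $\cA$ is determinate, the two main theorems of \cite{AD1} state that the transform is a birth--death generator exactly when
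\begin{equation}\label{onestep}
\text{LU:}\quad 0\le\hat\mu_0\le\frac{\lambda_0+\mu_0}{1-1/S},
\qquad\quad
\text{UL:}\quad 0<X\le\mu_0+\frac1A,\quad 0\le\tilde\mu_0\le\frac XT .
\end{equation}
Here $\hat\mu_0,\tilde\mu_0$ are the new absorption rates, $X$ is the new total jump rate at $0$, and $A,S,T$ are explicit series. We have used the compact form of these conditions given in \cite{AD2}. It is also shown in \cite{AD1} that a UL step preserves determinacy, and that an LU step does so exactly when a certain series diverges. Two of the problems left open there are to treat iterated factorizations and to decide when non-explosion is preserved. The sequel \cite{AD2} works out one step for linear and quadratic rates and proves non-explosion for the quadratic models and their transforms. Here we solve both problems for arbitrary rates.

\smallskip

Several older lines of work are related to ours. Birth--death processes sharing a spectral measure, and the link between duality and multiplication of the measure by $x$, are studied in \cite{KM1,KM2,LPSD,vD}. A UL step puts a new term in front of a moment sequence, a problem that goes back to Wall \cite{Wall} and Wright \cite{Wr}. Dyachenko \cite{Dy} showed that a moment sequence tolerates all small changes of finitely many terms exactly when it is indeterminate. The loss of determinacy under multiplication by polynomials is measured by the indices of Berg and Thill \cite{BT} and of Berg and Dur\'an \cite{BD}. Kotani \cite{Ko} characterized the strings whose spectral measures have a given polynomial growth. His integral condition suggested the shape of our series, and Proposition~\ref{propW} adapts his argument. For Darboux transformations of diffusions and of banded chains, see \cite{KY} and \cite{Ma}.

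\smallskip

Repeated use of the results of \cite{AD1} does not settle the iterated problem, for two reasons:
\begin{itemize}[leftmargin=0.25in]
\item The bounds at each step involve the rates produced by all earlier steps. They do not say, in terms of $\cA$, how many UL steps are possible or how many parameters remain free.
\item Determinacy can be lost after any number of LU steps. From then on the admissible region has a different shape.
\end{itemize}

\smallskip

We prove the following results. None of them requires $\cA$ to be determinate.
\begin{itemize}[leftmargin=0.25in]
\item For $k$ LU steps we find the exact ranges of the absorption rates, and we show that the result is determinate if and only if one series $V_k$ in the original rates diverges (Theorem~\ref{thmLU}). The first $k$ with $V_k<\infty$ is also the last order at which the Christoffel transform is the spectral measure of the minimal process. The case $k=1$ contains the LU theorem and the determinacy criterion of \cite{AD1}.
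\smallskip
\item For $N$ UL steps we characterize the admissible parameters by finite matrix inequalities (Theorem~\ref{thmUL}). The UL conditions in \eqref{onestep} are the two inequalities of size one. We decide by means of a series $W_N$ when solutions exist, and we list them in the determinate case (Theorem~\ref{thmUL2}).
\smallskip
\item We determine exactly which iterated transforms explode (Theorem~\ref{thmExp}).
\smallskip
\item For any prescribed order of LU and UL steps, we decide whether it can be carried out and describe the generators it leads to (Theorem~\ref{thmMix}).
\end{itemize}

\smallskip

As in \cite{AD1}, all processes are minimal, absorption is possible only from $0$, and the matrix that is factorized is the generator itself, with no spectral shift.

\smallskip

Section~\ref{secPre} fixes the notation and translates a Darboux step into a statement about moments. Sections~\ref{secLU} and~\ref{secUL} deal with iterated LU and UL factorizations, and each ends with a probabilistic interpretation. Explosion and mixed chains are the subject of Section~\ref{secMix}. Section~\ref{secEx} treats power rates, and Section~\ref{secConc} comments on what remains open.

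\section{Preliminaries}\label{secPre}

By a \emph{generator} we mean a matrix $\cA$ that acts on sequences $(f_n)_{n\ge0}$ by
\[
(\cA f)_n=\lambda_nf_{n+1}-(\lambda_n+\mu_n)f_n+\mu_nf_{n-1},\qquad f_{-1}=0,
\]
where $\lambda_n,\mu_{n+1}>0$ for $n\ge0$ and the \emph{absorption rate} $\mu_0$ is nonnegative. It is \emph{conservative} if $\mu_0=0$. Put
\[
\pi_n=\frac{\lambda_0\cdots\lambda_{n-1}}{\mu_1\cdots\mu_n},\quad
\ell_n=\frac1{\lambda_n\pi_n},\quad
a_n=\sum_{j<n}\ell_j,\quad B_n=\sum_{j\le n}\pi_j,\quad
\theta_n=\ell_nB_n,\quad \theta_n^*=\pi_na_n,
\]
with $\pi_0=1$, and
\[
A=\sum_{n\ge0}\ell_n,\quad B=\sum_{n\ge0}\pi_n,\quad
R=\sum_{n\ge0}\theta_n,\quad R^*=\sum_{n\ge0}\theta_n^*,\quad
\kappa=\mu_0+\frac1A .
\]
The rates are recovered from $\lambda_n=1/(\ell_n\pi_n)$ and $\mu_{n+1}=1/(\ell_n\pi_{n+1})$. Quantities attached to another generator carry its accent or index. We use the conventions $1/\infty=0$ and $\infty^0=1$. We write $\one=(1,1,\dots)^T$ and $e_0=(1,0,\dots)^T$, and $\asymp$ means equality up to factors bounded away from $0$ and $\infty$.

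Since $\lambda_n\pi_n=\mu_{n+1}\pi_{n+1}$, we have
\begin{equation}\label{flux}
\sum_{i\le n}\pi_i(\cA f)_i=\frac{f_{n+1}-f_n}{\ell_n}-\mu_0f_0 .
\end{equation}
We shall also use the elementary relations
\begin{equation}\label{RR}
R=\sum_n\pi_n\sum_{j\ge n}\ell_j,\quad R^*=\sum_n\ell_n\sum_{j>n}\pi_j,\quad
A\le R\le AB,\quad \ell_0(B-1)\le R^*\le AB .
\end{equation}

Define polynomials $Q=(Q_0,Q_1,\dots)^T$ by $Q_0=1$ and $\cA Q=-xQ$. The \emph{moments} of $\cA$ are $m_k=((-\cA)^k)_{00}$, so that $m_1=\lambda_0+\mu_0$. We rely on the following classical facts; see \cite{KM1} for (F1)--(F3) and \cite{Reu,And} for (F4).
\begin{enumerate}[label=(F\arabic*),leftmargin=0.45in]
\item The minimal process has transition function $P_{ij}(t)=\pi_j\int e^{-xt}Q_iQ_j\,d\psi$. The \emph{spectral measure} $\psi$ is a probability measure on $[0,\infty)$ with infinite support and moments $m_k$. One has $\int Q_iQ_j\,d\psi=\delta_{ij}/\pi_j$, and $Q_n$ has $n$ positive zeros.
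\item Every probability measure on $[0,\infty)$ with infinite support and finite moments has the same moments as some conservative generator.
\item Call $\cA$ \emph{determinate} if $\psi$ is the only measure on $[0,\infty)$ with moments $m_k$. A conservative generator is determinate if and only if $A+B=\infty$.
\item The minimal process explodes with positive probability if and only if $R<\infty$. We then call $\cA$ \emph{explosive}.
\end{enumerate}
The value of $\mu_0$ plays no role in (F4): an exploding path of the process without absorption spends a finite time at $0$, so it escapes absorption with positive probability. Following Feller's classification of the boundary at infinity, we call $\cA$ \emph{natural} if $R=R^*=\infty$.

\smallskip

Two generators are \emph{similar} if $\cA'=\Delta^{-1}\cA\Delta$ for a positive diagonal matrix $\Delta$. This holds exactly when they have the same moments, because both properties amount to equality of the monic recurrence coefficients $\lambda_n+\mu_n$ and $\lambda_n\mu_{n+1}$. The next three lemmas are essentially known \cite{KM1,KM2,LPSD,vD,AD1}. We prove them to make clear that determinacy is not needed.

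\begin{lemma}\label{lemSim}
For each $\nu\in[0,\kappa]$ there is exactly one generator $\cA'$ similar to $\cA$ with absorption rate $\nu$, and there are no others. With $v_n=1+(\mu_0-\nu)a_n$, it satisfies
\[
\pi_n'=\pi_nv_n^2,\qquad \ell_n'=\frac{\ell_n}{v_nv_{n+1}},\qquad \kappa'=\kappa,\qquad \psi'=\psi .
\]
\end{lemma}

\begin{proof}
Let $\Delta=\operatorname{diag}(v_n)$ with $v_0=1$. The condition $\Delta^{-1}\cA\Delta\one=-\nu e_0$ reads $\cA v=-\nu e_0$, and by \eqref{flux} its solution is the stated $v$. This solution is positive if and only if $\nu<\mu_0+1/a_n$ for all $n\ge1$, that is, $\nu\le\kappa$. The new rates $\lambda_nv_{n+1}/v_n$ and $\mu_{n+1}v_n/v_{n+1}$ give $\pi_n'$ and $\ell_n'$. Since $\ell_n'=a_{n+1}/v_{n+1}-a_n/v_n$, we get $1/a_n'=1/a_n+\mu_0-\nu$, and so $\kappa'=\kappa$. Finally, $P_{00}(t)$ is the limit of the $(0,0)$ entries of the exponentials of the finite sections of $t\cA$. Conjugation by $\Delta$ does not change these entries, so $\psi'=\psi$.
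\end{proof}

The choice $\nu=0$ gives the \emph{conservative version} $\cA^\circ$ of $\cA$. Here $v_n=Q_n(0)=1+\mu_0a_n$, and
\begin{equation}\label{circ}
\pi_n^\circ=\pi_nQ_n^2(0),\qquad \ell_n^\circ=\frac{\ell_n}{Q_n(0)Q_{n+1}(0)},\qquad a_n^\circ=\frac{a_n}{Q_n(0)},\qquad A^\circ=\frac1\kappa .
\end{equation}
The series $S$ in \eqref{onestep} is $B^\circ$, and the standing assumption of \cite{AD1} is $A^\circ+B^\circ=\infty$.

\begin{lemma}\label{lemRes}
For a conservative generator and $s>0$,
\begin{equation}\label{res}
\int_0^\infty e^{-st}P_{00}(t)\,dt=\int\frac{d\psi(x)}{x+s}=\sum_{n\ge0}\frac{\ell_n}{Q_n(-s)Q_{n+1}(-s)} .
\end{equation}
For every generator,
\begin{equation}\label{kap}
\int_{[0,\infty)}\frac{d\psi(x)}x=\frac1\kappa .
\end{equation}
In particular, $\psi(\{0\})=0$ whenever $\kappa>0$.
\end{lemma}

\begin{proof}
Write $Q_n$ for $Q_n(-s)$ and let $g_n=Q_n\sum_{j=n}^{N-1}\ell_j/(Q_jQ_{j+1})$. Then $g_N=0$ and $g_nQ_{n+1}-g_{n+1}Q_n=\ell_n$ for $n<N$, which gives $(s-\cA)g=e_0$ on $\{0,\dots,N-1\}$. Thus $g_0$ is the $(0,0)$ entry of the resolvent of the process killed at $N$. Letting $N\to\infty$ proves \eqref{res}. As $s\downarrow0$ we have $Q_n(-s)\downarrow1$, so \eqref{kap} holds in the conservative case. Lemma~\ref{lemSim} extends it to all generators.
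\end{proof}

Let $\cA,\cA'$ be generators. We say that $\cA'$ is an \emph{LU transform} of $\cA$, and that $\cA$ is a \emph{UL transform} of $\cA'$, if $\cA=LU$ and $\cA'=UL$ with $L$ lower bidiagonal and $U$ upper bidiagonal.

\begin{lemma}\label{lemStep}
A generator $\cA'$ is an LU transform of $\cA$ if and only if $m_k'=m_{k+1}/m_1$ for all $k\ge0$. If $\cA$ is conservative, it has a unique conservative LU transform $\widehat\cA$, and
\begin{equation}\label{hat}
\hat\pi_n=\lambda_0\ell_nB_n^2,\qquad \hat\ell_n=\frac1{\lambda_0}\Big(\frac1{B_n}-\frac1{B_{n+1}}\Big),
\end{equation}
\begin{equation}\label{hatAR}
\widehat A=\frac1{\lambda_0}\Big(1-\frac1B\Big)<\infty,\qquad \widehat R=\sum_n\ell_nB_n\Big(1-\frac{B_n}B\Big).
\end{equation}
\end{lemma}

\begin{proof}
If $\cA=LU$ and $\cA'=UL$, then $\cA^{k+1}=L(\cA')^kU$. Taking $(0,0)$ entries and using $L_{00}U_{00}=-m_1$ gives $m_{k+1}=m_1m_k'$.

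Now let $\cA$ be conservative and, with $B_{-1}=0$, set
\[
(Uf)_n=\frac{f_{n+1}-f_n}{\ell_nB_n},\qquad (Lf)_n=\frac{B_nf_n-B_{n-1}f_{n-1}}{\pi_n}.
\]
Then $LU=\cA$ by \eqref{flux}. Since $L\one=\one$ and $U\one=0$, the matrix $\widehat\cA=UL$ has zero row sums. It is a generator, with rates
\[
\hat\lambda_n=\frac{B_{n+1}}{\ell_nB_n\pi_{n+1}},\qquad \hat\mu_n=\frac{B_{n-1}}{\ell_nB_n\pi_n}.
\]
This gives \eqref{hat}, and \eqref{hatAR} follows by telescoping and \eqref{RR}. Uniqueness follows from Lemma~\ref{lemSim}.

Finally, let $\cA,\cA'$ be any generators with $m_k'=m_{k+1}/m_1$, and let $L,U$ be the above factors of $\cA^\circ$. Then $\cA=\Delta^{-1}LU\Delta$ and $\cA'=\Delta_1^{-1}UL\Delta_1$ for positive diagonal matrices $\Delta,\Delta_1$. The required factors are $\Delta^{-1}L\Delta_1$ and $\Delta_1^{-1}U\Delta$.
\end{proof}

For a conservative generator with $B<\infty$, formula \eqref{hat} gives
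\begin{equation}\label{swap}
\hat\pi_n\asymp\ell_n,\qquad \hat\ell_n\asymp\pi_{n+1},\qquad \hat\theta_n\asymp\theta^*_{n+1}.
\end{equation}

A \emph{chain} is a sequence of generators $\cA_0=\cA,\cA_1,\dots,\cA_N$ in which each one is an LU or a UL transform of its predecessor. We denote the absorption rate of $\cA_j$ by $\nu_j$. By Lemma~\ref{lemStep}, $\cA$ and $\cA^\circ$ have the same transforms. \emph{In Sections~\ref{secLU} and~\ref{secUL} we therefore take $\cA$ conservative. For $\mu_0>0$ the results apply with the coefficients \eqref{circ}.}

\section{Iterated LU factorizations}\label{secLU}

Let $\cA^{[0]}=\cA$, and let $\cA^{[k+1]}$ be the conservative LU transform of $\cA^{[k]}$. The coefficients of $\cA^{[k]}$ are obtained by applying \eqref{hat} $k$ times, and its moments are $(m_{k+j}/m_k)_{j\ge0}$. In particular $\lambda_0^{[k]}=m_{k+1}/m_k$, and \eqref{hatAR} gives
\begin{equation}\label{kapk}
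\kappa^{[k]}=\frac{m_k}{m_{k-1}}\Big(1-\frac1{B^{[k-1]}}\Big)^{-1},\qquad k\ge1 .
\end{equation}
The problem is to decide from the rates of $\cA$ when $B^{[k]}$ is finite. For this purpose we introduce
\begin{equation}\label{Vk}
V_k=
\begin{cases}
\displaystyle\sum_{n\ge0}\pi_n\Big(\sum_{j\ge n}\theta_j\Big)^k, & A<\infty,\ k\ge0,\\[4mm]
\displaystyle\sum_{n\ge0}\ell_n\Big(\sum_{j>n}\theta_j^*\Big)^{k-1}, & A=\infty,\ k\ge1,
\end{cases}
\end{equation}
with $V_0=\infty$ if $A=\infty$. The \emph{index} of $\cA$ is
\[
\iota=\inf\{k\ge0:V_k<\infty\}\in\mathbb N_0\cup\{\infty\}.
\]
When $A<\infty$ we also use the Green matrix $G(i,j)=\pi_j\sum_{n\ge\max(i,j)}\ell_n$. The key fact is that an LU step lowers the exponent in \eqref{Vk} by one.

\begin{proposition}\label{propV}
Suppose that $R<\infty$ and $B=\infty$. Then $\widehat R=R$ and, for $k\ge1$,
\begin{gather}
\frac{\lambda_0}k\,V_k\le\widehat V_{k-1}\le\lambda_0\Big(\frac k{k-1}\Big)^{k-1}V_k,\label{Vtransfer}\\
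\sum_n\hat\pi_n(\widehat G^{k-1}\one)_n=\lambda_0\sum_n\pi_n(G^k\one)_n .\label{Gtransfer}
\end{gather}
Infinite values are allowed, and the factor $(k/(k-1))^{k-1}$ is read as $1$ for $k=1$.
\end{proposition}

\begin{proof}
The equality $\widehat R=R$ is in \eqref{hatAR}. On nonnegative sequences define
\[
(Cf)_n=\frac1{B_n}\sum_{j\le n}\pi_jf_j,\qquad (Df)_n=\sum_{j\ge n}\theta_jf_j .
\]
Then $G=DC$ and $C\one=\one$. Since $B=\infty$, \eqref{hat} gives
\[
\widehat G(i,j)=\frac{\theta_jB_j}{B_{\max(i,j)}}=\frac{\theta_jB_{\min(i,j)}}{B_i},
\]
that is, $\widehat G=CD$. Moreover, $\hat\pi_n=\lambda_0\theta_nB_n$, so $\sum_n\hat\pi_nf_n=\lambda_0\sum_n\pi_n(Df)_n$. Taking $f=(CD)^{k-1}\one$ proves \eqref{Gtransfer}. For $k=1$ this is also \eqref{Vtransfer}.

Let $k\ge2$, $\rho=G\one$ and $\hat\rho=\widehat G\one$. Then $\rho_n=\sum_{j\ge n}\theta_j$ decreases to $0$, and $\hat\rho=C\rho$ is decreasing with $\hat\rho\ge\rho$. In this notation
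\[
V_k=\sum_n\pi_n\rho_n^k,\qquad \widehat V_{k-1}=\lambda_0\sum_nB_n\theta_n\hat\rho_n^{\,k-1}.
\]
Since $\rho_n^k-\rho_{n+1}^k\le k\theta_n\rho_n^{k-1}$, we obtain
\[
\frac{\widehat V_{k-1}}{\lambda_0}\ge\frac1k\sum_nB_n(\rho_n^k-\rho_{n+1}^k)=\frac{V_k}k .
\]
For the upper bound, note that for every $n$
\[
\sum_{j\le n}B_j\theta_j\le\sum_{j\ge0}B_{\min(j,n)}\theta_j=\sum_{j\le n}\pi_j\rho_j .
\]
As $\hat\rho^{\,k-1}$ is nonnegative and decreasing, Abel summation and then H\"older's inequality give
\[
\frac{\widehat V_{k-1}}{\lambda_0}\le\sum_n\pi_n\rho_n\hat\rho_n^{\,k-1}\le V_k^{1/k}\Big(\sum_n\pi_n(C\rho)_n^k\Big)^{(k-1)/k}.
\]
The weighted Hardy inequality \cite{Cop} states that $\sum_n\pi_n(Cf)_n^k\le(\frac k{k-1})^k\sum_n\pi_nf_n^k$ for $k>1$, $f\ge0$ and arbitrary weights $\pi_n>0$. Applying it to $f=\rho$ finishes the proof.
\end{proof}

We can now state the main result on LU chains.

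\begin{theorem}\label{thmLU}
Let $\cA$ be a conservative generator, determinate or not.
\begin{enumerate}[leftmargin=0.3in]
\item A chain of $N$ LU steps with absorption rates $\nu_1,\dots,\nu_N$ exists if and only if $0\le\nu_k\le\kappa^{[k]}$ for $1\le k\le N$. It is then unique, and $\cA_k$ is similar to $\cA^{[k]}$.
\item For $k\ge0$, the generator $\cA^{[k]}$ is determinate if and only if $V_k=\infty$, and this holds if and only if $k<\iota$.
\item One has $\kappa^{[k]}=m_k/m_{k-1}$ for $2\le k\le\iota$, and $\kappa^{[k]}>m_k/m_{k-1}$ for $k>\iota$.
\item For $k\ge1$, the spectral measure of $\cA^{[k]}$ is the Christoffel transform $x^k\psi/m_k$ if and only if $k\le\iota$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Lemmas~\ref{lemSim} and~\ref{lemStep}. For (2) we distinguish four cases.
\begin{itemize}[leftmargin=0.25in]
\item $A<\infty$ and $B<\infty$. Then $\widehat A<\infty$ and $\widehat B\le\lambda_0AB^2<\infty$. By induction every $\cA^{[k]}$ is indeterminate. Also $V_k\le B(AB)^k<\infty$ for all $k$.
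\item $B=\infty$ and $R=\infty$. Then $\widehat R=\infty$ and $\widehat A<\infty$ by \eqref{hatAR}, so $\widehat B=\infty$ by \eqref{RR}. By induction every $\cA^{[k]}$ is determinate. Since $R^*=\infty$ as well, all $V_k$ are infinite.
\item $B=\infty$ and $R<\infty$. This is the only remaining case with $A<\infty$. We prove the first equivalence in (2) by induction on $k$, for all conservative generators with $A<\infty$ at once. For $k=0$ it is (F3), since $V_0=B$. For $k\ge1$, the induction hypothesis applied to $\widehat\cA$ says that $\cA^{[k]}$ is determinate if and only if $\widehat V_{k-1}=\infty$. By \eqref{Vtransfer} this is equivalent to $V_k=\infty$.
\item $A=\infty$ and $B<\infty$. Here $\cA$ is determinate and $V_0=\infty$. For $k\ge1$, \eqref{swap} gives $\widehat V_{k-1}\asymp V_k$. Since $\widehat A<\infty$, the previous cases apply to $\widehat\cA$.
\end{itemize}
The first case also shows that indeterminacy persists under LU steps. Hence $V_k=\infty$ exactly for $k<\iota$.

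For $j\ge1$ we have $A^{[j]}<\infty$, so $B^{[j]}=\infty$ if $1\le j<\iota$. Also $B^{[j]}<\infty$ for all $j\ge\iota$. Thus (3) follows from \eqref{kapk}.

For (4), consider the measure
\begin{equation}\label{back}
\frac{m_k}{m_{k-1}}\,\frac{\psi^{[k]}}x+\frac1{B^{[k-1]}}\,\delta_0 .
\end{equation}
By \eqref{kap} and \eqref{kapk} it has mass one, and its other moments are those of $\cA^{[k-1]}$. If $k\le\iota$, determinacy forces it to equal $x^{k-1}\psi/m_{k-1}$. Multiplying by $x$ gives $\psi^{[k]}=x^k\psi/m_k$.

If $k>\iota$, the integral of $1/x$ against $x^k\psi/m_k$ equals $m_{k-1}/m_k$. (When $k=1$ we have $\iota=0$, so $A<\infty$ and $\psi$ has no atom at $0$.) By (3) this number exceeds $1/\kappa^{[k]}$, so \eqref{kap} shows that $x^k\psi/m_k\ne\psi^{[k]}$.
\end{proof}

\begin{remark}
For $N=1$, part (1) is the LU condition in \eqref{onestep}. Also $V_1=\sum_n\ell_nB_n^2$, both sides being infinite if $A=\infty$. After the substitution \eqref{circ} this is, up to the factor $\lambda_0+\mu_0$, the series $\widehat S$ of \cite[Section~3]{AD1}.
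\end{remark}

\subsection{Probabilistic interpretation of the index}

Suppose that $R<\infty$, and let $\tau_\infty$ be the explosion time. Kac's moment formula gives $\E_n[\tau_\infty^k]=k!\,(G^k\one)_n$, so that $V_k=\sum_n\pi_n(\E_n[\tau_\infty])^k$. For $1\le k\le\iota$, Proposition~\ref{propV} applies to each of $\cA^{[0]},\dots,\cA^{[k-1]}$. Since $\lambda_0^{[0]}\cdots\lambda_0^{[k-1]}=m_k$, it yields
\begin{equation}\label{Bk}
B^{[k]}=\frac{m_k}{k!}\sum_n\pi_n\E_n[\tau_\infty^k],\qquad
V_k\le\frac{k!\,B^{[k]}}{m_k}\le k^kV_k .
\end{equation}
Thus determinacy is lost at the first order for which the explosion time has a finite moment with respect to the measure $\pi$. If $1\le\iota<\infty$, then \eqref{kapk} and \eqref{Bk} express the endpoint $\kappa^{[\iota+1]}$ through that moment.

\section{Iterated UL factorizations}\label{secUL}

Each step of a UL chain has two parameters: the absorption rate $\nu_j\ge0$ and the total jump rate $X_j=-(\cA_j)_{00}>0$. In the notation of \cite{AD1}, $X_1=x_0+\tilde\mu_0$. Put
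\[
c_0=1,\qquad c_j=\frac1{X_1\cdots X_j}.
\]
By Lemma~\ref{lemStep}, generators $\cA_1,\dots,\cA_N$ form a UL chain with parameters $X_1,\dots,X_N$ exactly when the moment sequence of each $\cA_j$ is
\begin{equation}\label{seq}
c_j^{-1}\,(c_j,\dots,c_1,1,m_1,m_2,\dots).
\end{equation}

Starting from $u^{(0)}=e_0$, define sequences $w^{(j)}$ and $u^{(j)}$ by the finite sums
\begin{equation}\label{uw}
w_n^{(j)}=\sum_{i\le n}\pi_iu_i^{(j-1)},\qquad u_n^{(j)}=c_j-\sum_{i<n}\ell_iw_i^{(j)},\qquad j\ge1 .
\end{equation}
For instance, $w_n^{(1)}=1$ and $u_n^{(1)}=c_1-a_n$. For $p\ge1$ let
\begin{equation}\label{Gam}
\begin{split}
\Gamma_{2p-1}&=\Big(c_{i+j-1}-\sum_{n\ge0}\ell_nw_n^{(i)}w_n^{(j)}\Big)_{i,j=1}^p,\\
\Gamma_{2p}&=\Big(c_{i+j}-\sum_{n\ge0}\pi_nu_n^{(i)}u_n^{(j)}\Big)_{i,j=1}^p .
\end{split}
\end{equation}
The matrix $\Gamma_N=\Gamma_N(X_1,\dots,X_N)$ involves only the rates of $\cA$ and the first $N$ parameters. We write $\Gamma_N\succeq0$ if the series on its diagonal converge and the matrix is positive semidefinite. The remaining series then converge by the Cauchy--Schwarz inequality. The condition $\Gamma_0\succeq0$ is empty.

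Let $\cL$ be the linear functional with $\cL(x^k)=m_k$ for $k\ge0$ and $\cL(x^{-j})=c_j$ for $1\le j\le N$.

\begin{proposition}\label{propGam}
One has $\cL(x^{-N}q^2)\ge0$ for all real polynomials $q$ if and only if $\Gamma_N\succeq0$.
\end{proposition}

\begin{proof}
The case $N=0$ is clear. We first show that
\begin{equation}\label{LQ}
\cL(x^{-j}Q_n)=u_n^{(j)},\qquad 0\le j\le N .
\end{equation}
Call the left side $y_n^{(j)}$. By orthogonality $y^{(0)}=e_0$. For $j\ge1$ we have $y_0^{(j)}=c_j$ and $\cA y^{(j)}=-y^{(j-1)}$. By \eqref{flux}, $y_n^{(j)}-y_{n+1}^{(j)}=\ell_n\sum_{i\le n}\pi_iy_i^{(j-1)}$, which is the recursion \eqref{uw}.

Let $p=\lceil N/2\rceil$. The functions $f=x^{-p}q$ are exactly those of the form
\[
f=\sum_{i=1}^p\xi_ix^{-i}+g,\qquad g=\sum_n\eta_n\pi_nQ_n,
\]
with $\xi\in\mathbb R^p$ and $\eta$ finitely supported. Put $u=\sum_i\xi_iu^{(i)}$ and $w=\sum_i\xi_iw^{(i)}$.

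If $N=2p$, then $x^{-N}q^2=f^2$. By \eqref{LQ} and orthogonality,
\[
\cL(f^2)=\sum_{i,j}\xi_i\xi_jc_{i+j}+\sum_n\pi_n(2\eta_nu_n+\eta_n^2).
\]
The infimum of the last sum over $\eta$ is $-\sum_n\pi_nu_n^2\in[-\infty,0]$.

If $N=2p-1$, then $x^{-N}q^2=xf^2$. The differences $\gamma_n=\eta_n-\eta_{n+1}$ range over all finitely supported sequences. Summation by parts, with \eqref{flux} and \eqref{LQ}, gives
\[
\cL(xg^2)=-\sum_n\pi_n\eta_n(\cA\eta)_n=\sum_n\frac{\gamma_n^2}{\ell_n},\qquad
\cL(x^{1-i}g)=\sum_n\pi_n\eta_nu_n^{(i-1)}=\sum_n\gamma_nw_n^{(i)} .
\]
Hence
\[
\cL(xf^2)=\sum_{i,j}\xi_i\xi_jc_{i+j-1}+\sum_n\Big(2\gamma_nw_n+\frac{\gamma_n^2}{\ell_n}\Big),
\]
and the infimum of the last sum over $\gamma$ is $-\sum_n\ell_nw_n^2$.

In both cases, taking $\xi$ to be a coordinate vector shows that nonnegativity forces the diagonal series to converge. When they converge, the infimum of $\cL(x^{-N}q^2)$ for fixed $\xi$ is $\xi^T\Gamma_N\xi$.
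\end{proof}

This leads to the main result on UL chains.

\begin{theorem}\label{thmUL}
Let $\cA$ be a conservative generator, determinate or not. Let $N\ge1$, $X_1,\dots,X_N>0$ and $\nu_1,\dots,\nu_N\ge0$. A chain of $N$ UL steps with these parameters exists if and only if
\begin{equation}\label{condX}
\Gamma_{N-1}(X_1,\dots,X_{N-1})\succeq0,\qquad \Gamma_N(X_1,\dots,X_N)\succeq0,
\end{equation}
and
\begin{equation}\label{condnu}
\Gamma_{j+1}(X_1,\dots,X_j,\nu_j)\succeq0\qquad\text{for every $j$ with }\nu_j>0 .
\end{equation}
The chain is then unique.
\end{theorem}

\begin{proof}
We first ignore the absorption rates. If a chain exists, \eqref{seq} gives
\[
\cL(x^{-N}q^2)=c_N\int q^2\,d\psi_N\ge0,\qquad \cL(x^{1-N}q^2)=c_N\int xq^2\,d\psi_N\ge0,
\]
and \eqref{condX} follows from Proposition~\ref{propGam}.

Conversely, assume \eqref{condX}. By Stieltjes' theorem, a functional on polynomials that is nonnegative on all $q^2$ and $xq^2$ is represented by a measure on $[0,\infty)$. So there is a measure $\sigma$ on $[0,\infty)$ with moments $c_N,\dots,c_1,1,m_1,\dots$. Its support is infinite, since $\int q^2x^N\,d\sigma=\int q^2\,d\psi>0$ for $q\ne0$. Applying (F2) to the measures $x^{N-j}\sigma/c_j$, we obtain conservative generators with moments \eqref{seq}. They form a chain.

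Since $\Gamma_1=1/X_1-A$, the case $N=1$ together with \eqref{circ} shows, for an arbitrary generator, that
\begin{equation}\label{oneUL}
\text{a UL transform with parameter $X$ exists}\iff 0<X\le\kappa .
\end{equation}
By Lemmas~\ref{lemSim} and~\ref{lemStep}, the rates $\nu_j\in[0,\kappa_j]$ can be chosen independently of each other, and they determine the chain. By \eqref{oneUL}, $0<\nu_j\le\kappa_j$ holds exactly when $X_1,\dots,X_j,\nu_j$ are the parameters of a chain of $j+1$ UL steps. We already know that $\Gamma_j\succeq0$, so the first part of the proof reduces this to \eqref{condnu}.
\end{proof}

\begin{remark}
For $N=1$ the conditions are $X_1\le1/A$ and, if $\nu_1>0$, $\nu_1\sum_n\pi_n(1-X_1a_n)^2\le X_1$. Under \eqref{circ} the last series becomes $T=\sum_n\pi_n(1+(\mu_0-X_1)a_n)^2$, and we recover \eqref{onestep}. The rates along a chain are found by inverting \eqref{hat}: the conservative UL transform with parameter $X$ has $\widetilde B_n=(1-Xa_n)^{-1}$ and $\tilde\ell_n=\pi_n(1-Xa_n)^2/X$.
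\end{remark}

We next decide when \eqref{condX} has solutions. Let $\psi_+$ be the restriction of $\psi$ to $(0,\infty)$, and let $M_k=\int x^k\,d\psi_+\in(0,\infty]$ for $k\in\mathbb Z$. For $k\ge1$ define
\begin{equation}\label{Wk}
W_k=
\begin{cases}
\displaystyle\sum_{n\ge0}\ell_n\Big(\sum_{j\le n}\theta_j\Big)^{k-1}, & A<\infty,\\[4mm]
\displaystyle\sum_{n\ge0}\pi_n\Big(\sum_{j\le n}\theta_j^*\Big)^{k}, & A=\infty .
\end{cases}
\end{equation}
The use of exponential variables in the next proof is taken from \cite[Section~3]{Ko}.

\begin{proposition}\label{propW}
For $k\ge1$, $M_{-k}<\infty$ if and only if $W_k<\infty$. If $A<\infty$, then
\begin{equation}\label{Mk}
M_{-k}=\sum_{n\ge0}\ell_n\,[x^{k-1}]\frac1{Q_n(x)Q_{n+1}(x)},\qquad \frac{W_k}{(k-1)!}\le M_{-k}\le2^{k-1}W_k,
\end{equation}
where $[x^{k-1}]$ denotes a Taylor coefficient at $0$.
\end{proposition}

\begin{proof}
Let $A<\infty$, so that $\psi=\psi_+$. Since $Q_n(0)=1$ and the zeros of $Q_n$ are positive, we can write $1/(Q_n(-s)Q_{n+1}(-s))=\E[e^{-sY_n}]$, where $Y_n$ is a sum of independent exponential variables. By \eqref{flux}, $-Q_n'(0)=\sum_{j<n}\theta_j$. Hence $\E[Y_n]$ lies between $\sum_{j\le n}\theta_j$ and twice this sum. By \eqref{res} and uniqueness of Laplace transforms, $P_{00}(t)\,dt=\sum_n\ell_n\mathbb P(Y_n\in dt)$. Therefore
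\[
(k-1)!\,M_{-k}=\int_0^\infty t^{k-1}P_{00}(t)\,dt=\sum_n\ell_n\E[Y_n^{k-1}],
\]
which is the identity in \eqref{Mk}. The inequalities of Jensen and Minkowski give $(\E Y_n)^{k-1}\le\E[Y_n^{k-1}]\le(k-1)!\,(\E Y_n)^{k-1}$, and the bounds follow.

Let $A=\infty$. Then $\cA$ is determinate, and \eqref{back} with $k=1$ gives $\psi=m_1x^{-1}\hat\psi+B^{-1}\delta_0$. If $B<\infty$, we use $M_{-k}=m_1\widehat M_{-k-1}$, the case already proved, and $\widehat W_{k+1}\asymp W_k$, which follows from \eqref{swap}. If $B=\infty$, then $\psi=\psi_+$ and $M_{-1}=\infty$ by \eqref{kap}. In that case all $M_{-k}$ are infinite, and $W_k\ge(\theta_1^*)^k(B-1)=\infty$.
\end{proof}

\begin{theorem}\label{thmUL2}
Let $\cA$ be a conservative generator and $N\ge1$.
\begin{enumerate}[leftmargin=0.3in]
\item A chain of $N$ UL steps exists if and only if $A<\infty$ and $W_N<\infty$.
\item If this holds and $\cA$ is determinate, the admissible parameters are exactly
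\[
X_j=\frac{M_{1-j}}{M_{-j}}\ \ (j<N),\qquad 0<X_N\le\frac{M_{1-N}}{M_{-N}},\qquad 0\le\nu_j\le\frac{M_{-j}}{M_{-j-1}}\ \ (j\le N),
\]
with the restriction that $\nu_N=0$ when $X_N<M_{1-N}/M_{-N}$.
\item If $\cA$ is indeterminate, the admissible vectors $(X_1,\dots,X_N)$ form a set with nonempty interior in $\mathbb R^N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $A<\infty$ and $W_N<\infty$. For every $\varepsilon\ge0$ the measure $x^{-N}\psi+\varepsilon\delta_0$ is finite. As in the proof of Theorem~\ref{thmUL}, it produces a chain with $c_j=M_{-j}$ for $j<N$ and $c_N=M_{-N}+\varepsilon$.

Now let $\cA$ be determinate and suppose that a chain exists. Any measure $\sigma$ on $[0,\infty)$ with the moments of $\cA_j$ satisfies $c_jx^j\sigma=\psi$. This determines $\sigma$ on $(0,\infty)$, and the total mass determines $\sigma(\{0\})$. Hence every $\cA_j$ is determinate, $\psi=\psi_+$, and $c_N\psi_N=x^{-N}\psi+\varepsilon\delta_0$ for some $\varepsilon\ge0$. In particular $M_{-N}<\infty$ and $A=M_{-1}<\infty$. For $j<N$ we get $c_j\psi_j=c_Nx^{N-j}\psi_N=x^{-j}\psi$. This gives the stated values of the $X_j$, and \eqref{kap} gives the ranges of the $\nu_j$. So (2) holds, and so does (1) in the determinate case.

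Finally let $\cA$ be indeterminate, that is, $A+B<\infty$. Then $W_N\le A(AB)^{N-1}<\infty$, which completes (1). By induction in \eqref{uw}, $u^{(j)}$ and $w^{(j)}$ are affine functions of $c_1,\dots,c_j$ whose coefficients are bounded sequences. So all entries of $\Gamma_j$ are finite and are polynomials in $c_1,\dots,c_j$. The variable $c_j$ occurs in $\Gamma_j$ only as a summand of the last diagonal entry. For $j\ge3$, deleting the last row and column of $\Gamma_j$ leaves $\Gamma_{j-2}$. We may therefore choose $c_1,c_2,\dots,c_N$ in turn so large that $\Gamma_1,\dots,\Gamma_N$ are positive definite. This is an open condition, and (3) follows from Theorem~\ref{thmUL}.
\end{proof}

\begin{remark}
The two alternatives for $X_N$ in part (2) extend the two regimes found in \cite[Section~4]{AD1}. The qualitative contrast between (2) and (3) is the counterpart for generators of the rigidity phenomenon in \cite{Dy}. Theorem~\ref{thmUL} gives the exact region in both situations.
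\end{remark}

\subsection{Probabilistic interpretation of the UL conditions}

Let $A<\infty$. The inner sum in \eqref{Wk} is the mean passage time from $0$ to $n+1$. Let $\tau_*$ be the time of the last exit from $0$. The process leaves $0$ at rate $\lambda_0$ and then never returns with probability $\ell_0/A$. Starting from $0$, the density of $\tau_*$ is therefore $P_{00}(t)/A$, and
\[
M_{-k}=\frac A{(k-1)!}\,\E_0[\tau_*^{k-1}] .
\]
So a transient conservative process admits $N$ UL steps exactly when $\E_0[\tau_*^{N-1}]<\infty$. In the determinate case, a positive absorption rate at the last step requires one more finite moment.

\section{Explosion and mixed chains}\label{secMix}

We now allow LU and UL steps in any order. In the first theorem $\cA$ need not be conservative, and $R,R^*$ are computed from its own rates.

\begin{theorem}\label{thmExp}
Let $\cA$ be any generator, and let $\cA'$ belong to a chain starting at $\cA$. Then $\cA'$ is natural if and only if $\cA$ is natural. Moreover,
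\[
\cA'\text{ is explosive}\iff \min(R,R^*)<\infty\ \text{ and }\ \mu_0'<\kappa',
\]
where $\kappa'$ is the largest absorption rate among the generators similar to $\cA'$. In particular, all iterated Darboux transforms of $\cA$ are non-explosive if and only if $R=R^*=\infty$.
\end{theorem}

\begin{proof}
By \eqref{RR}, for every generator,
\begin{equation}\label{nat}
R<\infty\iff A<\infty\ \text{ and }\ \min(R,R^*)<\infty .
\end{equation}
Indeed, $R^*<\infty$ implies $B<\infty$, and $A\le R\le AB$. Thus a generator with $A<\infty$ is natural if and only if $R=\infty$.

We first compare $\cA$ with $\cA^\circ$ when $\mu_0>0$, in which case $A^\circ<\infty$. If $A<\infty$, then $1\le Q_n(0)\le1+\mu_0A$, so $R^\circ\asymp R$. If $A=\infty$, then $R=\infty$ and $\sum_{j\ge n}\ell_j^\circ=1/(\mu_0Q_n(0))$. By \eqref{RR},
\[
R^\circ=\frac1{\mu_0}\sum_n\pi_nQ_n(0)=\frac B{\mu_0}+R^*,
\]
which is finite exactly when $R^*$ is. In both cases $\cA$ is natural if and only if $\cA^\circ$ is. So being natural is invariant under similarity.

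Next we compare a conservative $\cA$ with $\widehat\cA$, using \eqref{hatAR}. If $B=\infty$, then $R^*=\infty$ and $\widehat R=R$. If $B<\infty$, then $R^*/B\le\widehat R\le R^*$, and $R<\infty$ implies $R^*\le AB<\infty$. In both cases $\widehat R=\infty$ if and only if $\cA$ is natural. By Lemma~\ref{lemStep}, being natural is invariant along chains.

Finally, $A'<\infty$ is the same as $\mu_0'<\kappa'$. The criterion now follows from (F4) and from \eqref{nat} applied to $\cA'$. If $\cA$ is not natural, its conservative LU transform has $\hat\mu_0=0<\hat\kappa$ and is explosive.
\end{proof}

\begin{remark}
For one step, the theorem says that the transform explodes exactly when $\cA$ is not natural and $\hat\mu_0$, or $\tilde\mu_0$, is strictly below its upper bound in \eqref{onestep}. It includes the classical fact that duality exchanges entrance and exit boundaries.
\end{remark}

Define the \emph{depth} of a conservative generator by
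\[
d=\sup\big(\{0\}\cup\{k\ge1:W_k<\infty\}\big).
\]
By Proposition~\ref{propW}, an integer $h$ satisfies $M_h<\infty$ exactly when $h\ge-d$. For a nonconservative generator, $d$ and $\iota$ are those of its conservative version. We claim that
\begin{equation}\label{dich}
\cA\text{ natural}\ \Longrightarrow\ \iota=\infty,\qquad\quad \cA\text{ not natural}\ \Longrightarrow\ d=\infty .
\end{equation}
It suffices to check this for $\mu_0=0$. In the natural case the inner sums in \eqref{Vk} diverge and $A+B=\infty$, so all $V_k$ are infinite. Otherwise $W_k\le AR^{k-1}<\infty$ if $A<\infty$, and $W_k\le B(R^*)^k<\infty$ if $A=\infty$.

The \emph{path} of a chain is the sequence $h_0=0,h_1,\dots,h_N$ that goes up by one at each LU step and down by one at each UL step. Put $H=\max_ih_i$. An index $i\ge1$ is a \emph{low point} if step $i$ is UL and either $i=N$ or step $i+1$ is LU.

\begin{theorem}\label{thmMix}
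Let $\cA$ be any generator, and fix a path of length $N\ge1$. A chain with this path exists if and only if
\begin{equation}\label{path}
\min_ih_i\ge-d,\qquad\text{and}\qquad \kappa>0\ \text{ in case }h_1=-1 .
\end{equation}
Assume \eqref{path}.
\begin{enumerate}[leftmargin=0.3in]
\item If $H<\iota$, every $\cA_i$ is determinate. The chains are exactly those with spectral measures
\begin{equation}\label{psii}
\psi_i=\frac{x^{h_i}\psi_++\varepsilon_i\delta_0}{M_{h_i}+\varepsilon_i},\qquad 1\le i\le N,
\end{equation}
where $\varepsilon_i\ge0$ is arbitrary at low points and zero elsewhere. The absorption rate $\nu_i$ is arbitrary in $[0,M_{h_i}/M_{h_i-1}]$ if $\varepsilon_i=0$, and it is zero if $\varepsilon_i>0$.
\item If $H\ge\iota$, put $r=H-h_N$. A generator $\cA'$ is the last term of a chain with this path if and only if it is obtained from the indeterminate generator $(\cA^\circ)^{[H]}$ by $r$ UL steps, as in Theorem~\ref{thmUL}, and satisfies $\kappa'>0$ in case step $N$ is LU. For $r=0$ this means that $\cA'$ is similar to $(\cA^\circ)^{[H]}$. For $r\ge1$ the corresponding parameters $(X_1,\dots,X_r)$ form a set with nonempty interior in $\mathbb R^r$.
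\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\mu_0=0$. Suppose that \eqref{path} holds. The measures \eqref{psii} are then well defined, and $\psi_0=\psi$ equals $\psi_+$ if $h_1=-1$. Of two consecutive measures, the one at the greater height is proportional to $x$ times the other. By (F2) and Lemma~\ref{lemStep}, generators with the moments of these measures form a chain.

Now consider any chain with the given path. By Lemma~\ref{lemStep} and induction on $i$, there are constants $\alpha_i>0$ such that
\begin{equation}\label{tail}
\text{the $k$-th moment of $\cA_i$ equals }\alpha_im_{k+h_i}\quad\text{for all }k\ge H-h_i .
\end{equation}
Let $H<\iota$. By Theorem~\ref{thmLU}, $\cA^{[H]}$ is determinate. So any measure $\sigma$ on $[0,\infty)$ with the moments of $\cA_i$ satisfies $x^{H-h_i}\sigma=\alpha_ix^H\psi$. Thus $\sigma=\alpha_ix^{h_i}\psi_+$ on $(0,\infty)$, and the total mass fixes $\sigma(\{0\})$. It follows that $\cA_i$ is determinate, that $M_{h_i}<\infty$, and that $\psi_i$ has the form \eqref{psii}. If $i\ge1$ is not a low point, then $\cA_{i-1}$ or $\cA_{i+1}$ is a UL transform of $\cA_i$. In that case $\kappa_i>0$ by \eqref{oneUL}, so $\varepsilon_i=0$. The ranges of the $\nu_i$ follow from Lemma~\ref{lemSim} and \eqref{kap}. This proves (1).

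It also gives the necessity of \eqref{path}. If $d<\infty$, then $\iota=\infty$ by \eqref{dich}, so $M_{h_i}<\infty$ and $h_i\ge-d$ for all $i$. The condition on the first step is \eqref{oneUL}.

Let $H\ge\iota$. By \eqref{tail}, applying $r$ LU steps to $\cA_N$ gives a generator similar to $\cA^{[H]}$. If step $N$ is LU, then $\kappa_N>0$ by \eqref{oneUL}. So the conditions in (2) are necessary.

Conversely, let $\cA'$ satisfy them. Let $n$ be the last index with $h_n=H$, and take the initial part $\cA_0,\dots,\cA_n$ of any chain with the given path. By \eqref{tail}, $\cA_n$ is similar to $\cA^{[H]}$. If $n=N$, we replace $\cA_N$ by $\cA'$.

If $n<N$, put $\cB=\cA'$ and $h=h_N$ when step $N$ is LU. When step $N$ is UL, let $\cB$ be an LU transform of $\cA'$ and put $h=h_N+1$. In both cases $\cB$ has positive $\kappa$. Since $\iota<\infty$, \eqref{dich} and Theorem~\ref{thmExp} show that $\cB$ is not natural and has infinite depth. By Theorem~\ref{thmUL2}(1), it admits UL chains of every length. Hence there are generators $\cB_j$, $\min_ih_i\le j\le H$, such that $\cB_h=\cB$ and each $\cB_{j+1}$ is an LU transform of $\cB_j$. The generator $\cB_H$ is similar to $\cA_n$. We complete the chain by taking $\cA_i=\cB_{h_i}$ for $n<i<N$ and $\cA_N=\cA'$.

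For the last assertion, apply Theorem~\ref{thmUL2}(3) to $\cA^{[H]}$ with $r+1$ steps and project onto the first $r$ coordinates. The projection contains an open set, on which $\kappa'>0$ by \eqref{oneUL}.
\end{proof}

\section{Processes with power rates}\label{secEx}

Let
\[
\lambda_n=(n+b)^p,\qquad \mu_n=n^p,\qquad p>0,\quad pb>\max(1,p-1).
\]
Then $\pi_n=((b)_n/n!)^p$, where $(b)_n=b(b+1)\cdots(b+n-1)$, and
\[
\pi_n\asymp(n+1)^{pb-p},\quad \ell_n\asymp(n+1)^{-pb},\quad B_n\asymp(n+1)^{pb-p+1},\quad \theta_n\asymp(n+1)^{1-p}.
\]
So $A<\infty$ and $B=\infty$: the process is transient and determinate. There are three regimes.

\begin{itemize}[leftmargin=0.25in]
\item Case $p<2$. The generator is natural, so $\iota=\infty$ and no transform explodes. Since $W_k\asymp\sum_{n\ge1}n^{(k-1)(2-p)-pb}$, the largest possible length of a UL chain is
\[
d=\Big\lceil\frac{pb-1}{2-p}\Big\rceil .
\]
For $p=1$ this agrees with the known spectral measure $x^{b-1}e^{-x}\,dx/\Gamma(b)$, for which $M_{-k}<\infty$ exactly when $k<b$. In that case Theorem~\ref{thmUL2} gives $X_j=b-j$ for $j<N$ and $0<X_N\le b-N$.
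\smallskip
\item Case $p=2$. The generator is still natural, and $\sum_{j\le n}\theta_j\asymp\log(n+2)$. Hence $d=\iota=\infty$. Every path can be carried out, and all transforms are determinate and non-explosive.
\smallskip
\item Case $p>2$. Now $R<\infty$, so $d=\infty$, and a transform is explosive unless its absorption rate is maximal. Since $V_k\asymp\sum_{n\ge1}n^{pb-p-k(p-2)}$,
\[
\iota=1+\Big\lfloor\frac{pb-p+1}{p-2}\Big\rfloor .
\]
For $p=3$ this is $\lfloor3b\rfloor-1$. Thus determinacy can be lost at any prescribed LU step.
\end{itemize}

The case $\lambda_n=(n+1)^3$, $\mu_n=n^3$ shows how the range of the absorption rate changes. Here $\iota=2$, $\pi_n=1$, $\theta_n=(n+1)^{-2}$ and $(m_1,m_2,m_3)=(1,2,12)$. The matrix $G$ is symmetric, so \eqref{Bk} and Euler's identity $\sum_{i<j}i^{-1}j^{-2}=\zeta(3)$ give
\[
B^{[2]}=2\sum_{n\ge0}\Big(\sum_{j>n}\frac1{j^2}\Big)^2=2\sum_{i,j\ge1}\frac{\min(i,j)}{i^2j^2}=6\zeta(3).
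\]
The admissible absorption rates for the first three LU steps are therefore
\[
0\le\nu_1\le1,\qquad 0\le\nu_2\le2,\qquad 0\le\nu_3\le\frac{36\,\zeta(3)}{6\zeta(3)-1}.
\]
The first two endpoints are the moment ratios $m_1$ and $m_2/m_1$, while the third exceeds $m_3/m_2=6$. In each interval, only the right endpoint gives a non-explosive process.

An explosive generator need not have finite index. For the rates $\lambda_n=2(n+1)^2$, $\mu_n=n^2$, mentioned in \cite{AD2}, one has $\pi_n=2^n$ and $\theta_n\asymp(n+1)^{-2}$. So $R<\infty$, but $V_k=\infty$ for all $k$.

\section{Concluding remarks}\label{secConc}

The iterated Darboux transforms of a birth--death generator are governed by three pieces of information, each read off from the original rates. The depth $d$, together with the sign of $\kappa$, decides which sequences of steps are possible. The index $\iota$ separates the chains whose free parameters are only masses at the origin and absorption rates from those described by the matrix inequalities \eqref{condX}. The type of the boundary at infinity decides whether explosion can occur. By \eqref{dich}, at most one of $d$ and $\iota$ is finite.

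Beyond the index our description is less direct. In general the endpoints \eqref{kapk}, and the matrices needed in Theorem~\ref{thmMix}(2), are then obtained by iterating \eqref{hat}, and that part of the theorem describes the last generator of a chain rather than the whole chain. We have not considered factorizations with a spectral shift, nor the extensions to processes on $\mathbb Z$ and to quasi-birth--death processes proposed in \cite{AD1}.

\end{document}
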